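# The limit of maximum likelihood in isotonic density regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Conditional distributions that increase stochastically with their predictors can be modelled by mixing normal kernels over monotone regression curves. This article determines what is estimated when the likelihood is maximized over all such mixtures, with $d\ge1$ continuous predictors and a common bandwidth $\sigma_n\to0$. The observations are independent and identically distributed, their copula has a density of finite entropy, and the response density is bounded, continuous and positive on its interval of support. If $n^{1/(d+1)}\sigma_n$ has a finite limit $\kappa$, the estimator converges in probability to the unique solution of a concave variational problem, which is never the true conditional distribution. If $n^{1/(d+1)}\sigma_n\to\infty$ and the truth is ordered, the estimator is consistent. When $\kappa=0$ the variational problem is explicit, and it is solved in closed form for normal data in every dimension. For a standardized bivariate normal sample with correlation $r$, the fitted law of the response at $x$ then tends to $\mathcal N\{x,2(1-r)\}$. The limit theorems also cover the Bayesian bootstrap.

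*Some key words:* Bayesian bootstrap; Critical bandwidth; Density regression; Mixture of monotone curves; Nonparametric maximum likelihood; Stochastic ordering.

## 1. INTRODUCTION

A family of distributions is stochastically increasing in a predictor exactly when it arises by evaluating a random nondecreasing curve. Hoff (2003a, b) built Bayesian and likelihood methods for finitely many groups on this fact, and Dunson & Peddada (2008) added a normal kernel. Wang & Dunson (2011) carried the construction to a continuous predictor. They argued that the constraint, and the joint fitting of all quantile curves, should improve efficiency. Their theory concerns which families the model can approximate. It leaves open which family the likelihood selects.

Maximum likelihood under stochastic ordering goes back to Brunk et al. (1966) for two groups and was developed by Feltz & Dykstra (1985) for several. With continuous predictors, Mösching & Dümbgen (2020) and Henzi et al. (2021) proved consistency of a different estimator, which runs a separate monotone least squares regression at each response level. Mösching & Dümbgen (2024) used the joint likelihood under the stronger likelihood ratio order. We have not found a published limit theorem for the joint likelihood under ordinary stochastic ordering with continuous predictors. Maathuis & Wellner (2008) identified an incorrect limit of maximum likelihood in another problem, that of interval-censored data with continuous marks.

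This article finds the limit for any number of predictors, at every scaling of a vanishing bandwidth. There is a transition at $\sigma_n\asymp n^{-1/(d+1)}$. Above it, an ordered truth is recovered. At and below it, the curves gain a nonvanishing amount of loglikelihood per observation by passing near individual data points, and the gain grows with their slopes. The estimator still has a deterministic limit, but that limit exaggerates the trend. Far below the transition, $d$ standard normal predictors and a standard normal response, all independent, produce the fitted model $\mathcal N(x_1+\cdots+x_d,\,d+1)$.

Several ideas come from other fields. Without a kernel, the maximized likelihood is a graph entropy of a partial order (Csiszár et al., 1990; Kahn & Kim, 1995). Abrams & Kenyon (2017) studied a related product of increments on graphs, and obtained on the square lattice the Euler equation of our criterion for $d=1$, $\kappa=0$ and a uniform copula. Variational limits for monotone subsequences of random points were found by Deuschel & Zeitouni (1995), Calder et al. (2014) and Sjöstrand (2023). The last of these, whose functional also depends on the product of two partial derivatives divided by the density, is the closest in method. Our proof follows the pattern of stochastic homogenization (Dal Maso & Modica, 1986), with the blow-up argument of Fonseca & Müller (1992).

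## 2. MIXTURES OF MONOTONE CURVES

### 2.1. The model and its likelihood

Let $(X_i,Y_i)$ $(i=1,\ldots,n)$ be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, and put $D=d+1$ and $N=n^{1/D}$. Let $G_1,\ldots,G_d,G$ be the marginal distribution functions, and define
$$z(x,y)=\{1-G_1(x_1),\ldots,1-G_d(x_d),G(y)\},\qquad Z_i=z(X_i,Y_i).$$

*Assumption 1.* Each $G_j$ is continuous. The response has a density $g$ that is bounded, continuous and positive on an open interval $I$, and zero elsewhere. The law $\mu$ of $z(X,Y)$ has a density $\rho$ on $(0,1)^D$ with $\int\rho\log\rho<\infty$.

Let $\mathcal M$ be the set of families $F=(F_x,\,x\in\mathbb R^d)$ of distribution functions such that $F_x(y)$ is nonincreasing in each coordinate of $x$. The quantile curves $x\mapsto F_x^{-1}(q)$ are nondecreasing, and drawing $q$ uniformly recovers $F$. Thus $\mathcal M$ consists of all mixtures of nondecreasing curves; for $d=1$ this is Lemma A1 of Wang & Dunson (2011). Their kernel model with a common bandwidth $\sigma>0$ has conditional density
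$$f_F(y\mid x)=\int\phi_\sigma(y-t)\,dF_x(t),$$
where $\phi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density.

Let $T$ satisfy $\mathrm{pr}(T>t)=\exp(-t^2/2)$ for $t\ge0$, and set
$$p_i(F)=E_T\big[F_{X_i}(Y_i+\sigma_nT)-F_{X_i}\{(Y_i-\sigma_nT)-\}\big].\tag{1}$$
If $\sigma_n>0$, then $p_i(F)=(2\pi)^{1/2}\sigma_nf_F(Y_i\mid X_i)$. If $\sigma_n=0$, then $p_i(F)$ is the atom of $F_{X_i}$ at $Y_i$, as in the usual nonparametric likelihood. The normalized loglikelihood is
$$\ell_n(F)=\frac1n\sum_{i=1}^n\xi_i\log\{Np_i(F)\}.$$
The weights $\xi_i>0$ are independent and identically distributed, independent of the data, with mean one and finite variance. The choice $\xi_i=1$ gives maximum likelihood. Exponential weights give the Bayesian bootstrap (Rubin, 1981; Newton & Raftery, 1994).

Throughout, $\sigma_n\ge0$ is deterministic, and $\hat F_n\in\mathcal M$ is any measurable estimator with $\ell_n(\hat F_n)\ge\sup_{\mathcal M}\ell_n-o_p(1)$. Errors are measured by $\|F-F'\|=E|F_X(Y)-F'_X(Y)|$, the expectation being over a new observation.

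### 2.2. The limiting criterion

The limit involves one function $\gamma$ of a real variable, defined through a homogeneous version of the problem. Let $\zeta(z)=\sum_j\mathrm{median}(-1,z_j,2)$, which is the sum of the coordinates on $[-1,2]^D$. For $0<\delta<1$, let $\mathcal V_\delta$ be the set of coordinatewise nondecreasing functions $v$ on $\mathbb R^D$ with $|v-\zeta|\le\delta$. With $e_D$ the last coordinate vector, define
$$J_\beta v(z)=E_T\{v(z+\beta Te_D)-v(z-\beta Te_D)\}\quad(\beta>0),\qquad J_0v=\lim_{\beta\downarrow0}J_\beta v.$$
Let $\Pi$ be a Poisson process of intensity $L^D$ on the unit cube, with independent marks $\xi_z$ distributed as the weights. For $s\ge0$, put
$$W(s,\delta,L)=\sup_{v\in\mathcal V_\delta}\sum_{z\in\Pi}\xi_z\log\{1+LJ_{s/L}v(z)/\delta\},$$
$$\gamma(s,\delta)=\limsup_{L\to\infty}L^{-D}E\{W(s,\delta,L)\}+\log\delta,\qquad\gamma(s)=\lim_{\delta\downarrow0}\gamma(s,\delta).$$
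The function $\gamma$ depends only on $d$ and the law of the weights. Lemma A2 shows that it is finite and continuous.

Define $\Lambda(\theta,t)=\log\theta+\gamma(t/\theta)$ for $\theta>0$ and $t\ge0$, and let $\Lambda(0,t)$ be the limit as $\theta\downarrow0$. Let $\mathcal U$ be the set of coordinatewise nondecreasing functions from $(0,1)^D$ to $[0,1]$. Such functions are differentiable almost everywhere (Chabrillac & Crouzeix, 1987), and derivatives are taken in this pointwise sense. For $0\le\kappa<\infty$, define
$$\mathcal E_\kappa(u)=\int\Lambda(\theta_u,t_u)\,d\mu,\qquad\theta_u=\Big(\frac{\partial_1u\cdots\partial_Du}{\rho}\Big)^{1/D},\qquad t_u=\kappa\,g\{G^{-1}(z_D)\}\,\partial_Du.\tag{2}$$
When $\kappa=0$, the function $\gamma$ contributes only a constant:
$$\mathcal E_0(u)=\gamma(0)+\frac1D\int\log\frac{\partial_1u\cdots\partial_Du}{\rho}\,d\mu.\tag{3}$$

If $F_x(y)=u\{z(x,y)\}$, the population loglikelihood is $\int\log\partial_Du\,d\mu$ up to a constant. Criterion (3) instead gives the same weight to each predictor derivative as to the conditional density.

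## 3. LIMITS OF THE ESTIMATOR

The first result identifies the limit at and below the critical bandwidth. It does not require the true family to be ordered.

**THEOREM 1.** *Suppose that Assumption 1 holds and $n^{1/(d+1)}\sigma_n\to\kappa\in[0,\infty)$. Then $\mathcal E_\kappa$ has a maximizer $u^\kappa$ in $\mathcal U$, unique up to $\mu$-null sets. With $F^\kappa_x(y)=u^\kappa\{z(x,y)\}$,*
$$\|\hat F_n-F^\kappa\|\to0,\qquad\sup_{F\in\mathcal M}\ell_n(F)\to\mathcal E_\kappa(u^\kappa)$$
*in probability. The fitted response distributions $\hat F_{n,x}*\mathcal N(0,\sigma_n^2)$ have the same limit as $\hat F_n$.*

Let $F^{\rm tr}$ denote the true conditional distribution function. The variable $F^{\rm tr}_X(Y)$ is uniform and independent of $X$. The limit $F^\kappa$ has the first property and never the second.

**THEOREM 2.** *Under Assumption 1, for every $\kappa\in[0,\infty)$ the variable $U=F^\kappa_X(Y)$ is uniform on $(0,1)$, and*
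$$\sum_{j=1}^d\mathrm{cov}\{G_j(X_j),U\}<0.$$
*In particular, $\|F^\kappa-F^{\rm tr}\|>0$.*

Observations with large predictors therefore fall too low in their fitted distributions. Since $U$ is exactly uniform, a histogram of probability integral transforms does not reveal the error, even on new data.

**THEOREM 3.** *Suppose that Assumption 1 holds, $F^{\rm tr}\in\mathcal M$ and $\sigma_n\to0$. Then $\|\hat F_n-F^{\rm tr}\|\to0$ in probability if and only if $n\sigma_n^{d+1}\to\infty$. In that case the fitted conditional density is also consistent in total variation, averaged over $X$. With $F^\infty=F^{\rm tr}$, the path $\kappa\mapsto F^\kappa$ is continuous on $[0,\infty]$ for $\|\cdot\|$.*

*Remark 1.* With exponential weights, Theorem 1 implies that the Bayesian bootstrap posterior concentrates at $F^\kappa$, in probability. For $\kappa=0$ this is the same point as the maximum likelihood limit, by (3).

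*Remark 2.* The results concern a common, deterministic bandwidth. They make no claim about the posterior obtained from a Dirichlet process on the curves and a prior on the bandwidth. No rates of convergence, and no formula for $\gamma(s)$ with $s>0$, are obtained.

## 4. NORMALLY DISTRIBUTED DATA

Let $(X,Y)$ be nonsingular normal with mean zero, and let $\Sigma$ be the covariance matrix of $V=(-X^{\rm T},Y)^{\rm T}$. There is a unique vector $a$ with positive entries such that
$$a_j(\Sigma a)_j=1/D\qquad(j=1,\ldots,D).\tag{4}$$
It minimizes the strictly convex function $a^{\rm T}\Sigma a/2-D^{-1}\sum_j\log a_j$; see Marshall & Olkin (1968).

**THEOREM 4.** (a) *For such data,*
$$F^0_x=\mathcal N\Big(\sum_{j=1}^da_jx_j/a_D,\;a_D^{-2}\Big).$$

(b) *Suppose also that $d=1$, with unit variances and correlation $r$. Then $F^0_x=\mathcal N\{x,2(1-r)\}$. If $\sigma_n=0$ and $\xi_i=1$, then $\gamma(0)=(\log2)/2$ and, in probability,*
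$$\sup_{\mathcal M}\ell_n\to\frac14\log\frac{1+r}{1-r}.$$

The true law in (b) is $\mathcal N(rx,1-r^2)$, which is ordered when $r\ge0$. The fitted slope is one for every $r$, so the likelihood misses regression to the mean entirely. In (a), every predictor receives a positive coefficient, whether or not it is related to the response. Because (3) depends only on the copula, the same formulas hold in normal scores for any Gaussian copula.

## APPENDIX

### *Notation and preliminary bounds*

Vectors are ordered coordinatewise, and a chain is a totally ordered set. Almost surely no two observations share a coordinate. Put $w=1/\max(1,\rho)$ and $w_i=w(Z_i)$. Then $\log w$ and $\log\rho$ are $\mu$-integrable.

A nondecreasing $[0,1]$-valued function on a subset of $\mathbb R^D$ is extended by $z\mapsto\sup\{u(z'):z'\le z\}$, with $\sup\emptyset=0$. By diagonal selection, every sequence in $\mathcal U$ has a subsequence converging almost everywhere to a member of $\mathcal U$.

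Continue $G$ with slope one outside $I$. It is then strictly increasing, with Lipschitz constant $B=\max(1,\sup g)$. For $F\in\mathcal M$, let $u_F(z)=F_x(y)$, where $x_j=G_j^{-1}(1-z_j)$ and $y=G^{-1}(z_D)$. Set $u_F$ equal to 0 or 1 when $z_D$ is below or above the range of $G$. Then (1) is the mean increment of $u_F$, in its last coordinate, over the window from $G(Y_i-\sigma_nT)$ to $G(Y_i+\sigma_nT)$.

Conversely, a nondecreasing $[0,1]$-valued function defines a member of $\mathcal M$. Take right limits in $y$, and move any mass outside $[-M,M]$, including mass at infinity, to $\pm M$. If $M>\max_i|Y_i|$, this move does not decrease any $p_i$.

For $\rho=1$, the next lemma is a version of standard height and width bounds for random orders; compare Brightwell (1992).

**LEMMA A1.** *Let the $Z_i$ be $n$ independent points with density $\rho$, or a Poisson process with intensity $n\rho$. With probability at least $1-2e^{-N}$, both of the following hold.*

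(i) *Every chain has total weight $\sum w_i\le3DN$.*

(ii) *For every nondecreasing $v$ with oscillation at most one, and every $t\ge0$,*
$$\sum_iw_i\{v(Z_i+te_D/N)-v(Z_i-te_D/N)\}\le C(1+t)N^{D-1},$$
*where $C$ depends only on $D$.*

*Proof.* Since $w\rho\le1$, the sum over all chains of $\prod w_i$ has expectation at most $\sum_kn^k/(k!)^D\le e^{DN}$. The subsets of one chain contribute $\prod(1+w_i)\ge2^{\sum w_i}$. Markov's inequality gives (i), with failure probability at most $(e/8)^{DN}\le e^{-N}$.

For (ii), cut the unit cube into $K^D$ cubes, where $K=\lceil N\rceil$, and index them by $\{1,\ldots,K\}^D$. Call a set of indices a sheet if no member exceeds another strictly in every coordinate. A sheet meets each line in direction $\mathbf1=(1,\ldots,1)$ at most once, so it has at most $DK^{D-1}$ members.

Every sheet lies in the sheet $\{c\in\mathcal D:c+\mathbf1\notin\mathcal D\}$, where $\mathcal D$ is the lower set that it generates. There are at most $4^{K^{D-1}}$ lower sets, because each two-dimensional slice is described by a lattice path. The total weight $H$ of the points in a fixed sheet satisfies $E(e^H)\le\exp(2DK^{D-1})$. Hence, outside an event of probability $\exp(-K^{D-1})$, every sheet has weight at most $(2D+3)K^{D-1}$.

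For a level $a$, consider the points with $v(Z_i-te_D/N)\le a<v(Z_i+te_D/N)$. No two satisfy $Z_j-Z_i\ge2te_D/N$. Splitting their cubes by the last index modulo $\lceil2tK/N\rceil+1$ therefore gives at most $4t+2$ sheets. Integrating over $a$ proves (ii). $\square$

Suppose that $N\sigma_n$ is bounded. The windows in (1) have half-length at most $B\sigma_nT$, so (ii) gives $n^{-1}\sum_iw_iNp_i(F)\le C$ for all $F$, with probability tending to one. Also,
$$\log(Np_i)\le(w_iNp_i)^{1/2}+\log(1/w_i).$$
The Cauchy–Schwarz inequality and the integrability of $\xi^2$ and $\xi\log w$ now give
$$\sup_{F\in\mathcal M}\ \sup_{|S|\le\epsilon n}\ \frac1n\sum_{i\in S}\xi_i\log\{Np_i(F)\}\le\Delta(\epsilon)+o_p(1),\tag{A1}$$
where $\Delta(\epsilon)\to0$ as $\epsilon\to0$.

### *The homogeneous problem*

**LEMMA A2.** *The function $\gamma$ is finite, nondecreasing and continuous on $[0,\infty)$. It satisfies*
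$$\gamma(s)\le C+\log(1+s),\qquad\gamma(s')-\gamma(s)\le\log(s'/s)\quad(0<s<s').$$
*For fixed $s$ and $\delta$, $W=E(W)+o_p(L^D)$ as $L\to\infty$.*

*Proof.* Adding a point with mark $\xi$ increases $W$ by an amount between 0 and
$$\xi\log\{1+(3D+2)L/\delta\}.\tag{A2}$$
The Poisson Poincaré inequality bounds the variance by the expected integral of the squared add-one increment (Last & Penrose, 2018, Ch. 18). Thus $\mathrm{var}(W)=O(L^D\log^2L)$, which gives the last assertion. By (A2), the exceptional events of Lemma A1 can be ignored in computing $\gamma(s,\delta)$. Moreover,
$$\gamma(s,\delta)=\limsup_{L\to\infty}L^{-D}E\Big[\sup_{v\in\mathcal V_\delta}\sum_{z\in\Pi}\xi_z\log\{\delta+LJ_{s/L}v(z)\}\Big],$$
which is nondecreasing in both arguments.

*Finiteness.* Lemma A1 gives $\sum_zLJ_{s/L}v(z)\le C(1+s)L^D$. The inequality $\xi\log x\le\xi\log\{(1+s)\xi\}+x/(1+s)$ then proves the stated upper bound.

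For a lower bound, cut $\mathbb R^D$ into half-open cubes of side $1/k$, where $k=\lceil D/\delta\rceil$. On the cube with lower corner $c$, set
$$v(z)=\zeta(c)+\min\{1/k,\ H(z)/(3DL)\},$$
where $H(z)$ is the length of the longest chain of points of $\Pi$ in that cube that are at most $z$. Then $v\in\mathcal V_\delta$. Lemma A1(i), applied in each cube, gives $LJ_0v\ge1/(3D)$ at every point of $\Pi$. Hence $\gamma(0)\ge-\log(3D)$.

*Continuity for $s>0$.* Convolve $v\in\mathcal V_\delta$ in its last coordinate with $\mathcal N\{0,(s'^2-s^2)/L^2\}$. For large $L$ the result $\bar v$ belongs to $\mathcal V_{2\delta}$, and $J_{s/L}\bar v=(s/s')J_{s'/L}v$. Thus $\gamma(s',\delta)\le\gamma(s,2\delta)+\log(s'/s)$.

*Continuity at zero.* Fix a small $\delta$ and a large $M$, and put $\delta'=(D+2)\delta$ and $q=s^{1/2}\le1$. For $v\in\mathcal V_\delta$, write $J_{s/L}v(z)\le p'_z+p''_z$. Here
$$p'_z=v(z+qe_D/L)-v(z-qe_D/L),$$
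and $p''_z$ is the contribution to $J_{s/L}v(z)$ from $sT>q$. Lemma A1 gives, uniformly in $v$,
$$\sum Lp'_z\le CL^D,\qquad\sum Lp''_z\le c(s)L^D,$$
with $c(s)\to0$ as $s\to0$.

Call $z\in\Pi$ isolated if no other point is within $M/(\delta L)$ of it in each of the first $d$ coordinates and within $2q/L$ in the last. Call it regular if it is isolated, $Lp'_z\le M$ and $Lp''_z\le\delta$. The expected maximum over $v$ of the number of irregular points is at most
$$L^D\{C/M+c(s)/\delta+4q(2M/\delta)^d+o(1)\}.\tag{A3}$$

Put $a_z=v(z-qe_D/L)+\delta\zeta(z)$. If $z<z'$ are regular, then $a_z+p'_z\le a_{z'}$. When $z'_D-z_D\ge2q/L$, this follows from monotonicity. Otherwise isolation gives $\delta\{\zeta(z')-\zeta(z)\}\ge M/L\ge p'_z$. Consequently,
$$v'(x)=\max\big[\zeta(x)-\delta',\ \max\{a_z+p'_z:z\text{ regular},\ z\le x\}\big]$$
belongs to $\mathcal V_{\delta'}$ for large $L$, and $J_0v'(z)\ge p'_z$ at regular points. At those points, $\delta+LJ_{s/L}v\le\delta'+LJ_0v'$.

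The total loss at irregular points is at most
$$\sum_{\rm irregular}\xi_z\log\{1+LJ_{s/L}v(z)/\delta\}\le\Big(\sum_{\rm irregular}\xi_z^2\Big)^{1/2}(CL^D/\delta)^{1/2}.$$
By (A3) and integrability of $\xi^2$, its expectation divided by $L^D$ vanishes when $L\to\infty$, then $s\to0$, then $M\to\infty$. Thus $\gamma(0+)\le\gamma(0,\delta')$. Let $\delta\to0$. $\square$

It follows that $\Lambda$ is nondecreasing and continuous from above, and that, for $c>0$,
$$\Lambda(c\theta,ct)=\Lambda(\theta,t)+\log c,\qquad\log\theta+\gamma(0)\le\Lambda(\theta,t)\le C+\log(\theta+t).\tag{A4}$$
For $u\in\mathcal U$, we have $\int\partial_ju\le1$, and the entropy inequality gives
$$\int\log\Big(1+\sum_j\partial_ju\Big)d\mu\le\int\rho\log\rho+\log(1+D).$$
The positive part of the integrand in (2) therefore has bounded integral, uniformly in $u$. Taking $u=\zeta/D$ shows that $\sup_{\mathcal U}\mathcal E_\kappa$ is finite.

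### *Upper and lower bounds on the likelihood*

In Lemmas A3 and A4, $N\sigma_n\to\kappa<\infty$. The probability space is enlarged where couplings require it.

**LEMMA A3.** *Every subsequence has a further subsequence for which the following holds almost surely. If $F_n\in\mathcal M$ and $u_{F_n}\to u\in\mathcal U$ almost everywhere along any, possibly random, part of that subsequence, then $\limsup\ell_n(F_n)\le\mathcal E_\kappa(u)$ along that part.*

*Proof.* Fix a closed box $R\subset(0,1)^D$ with rational corners, and rationals $\lambda>0$, $s>0$ and $0<\delta<1$. Let $A_R$ be the increasing coordinatewise affine map of $R$ onto the unit cube, and put $L=N(\lambda|R|)^{1/D}$. Retain each $Z_i\in R$ independently with probability $\min\{1,\lambda/\rho(Z_i)\}$.

Changing the sample size to a Poisson variable alters $O_p(n^{1/2})$ points. Adding an independent marked Poisson process of intensity $n(\lambda-\rho)_+$ then completes the retained points to a homogeneous process. By (A2) and Lemma A2,
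$$\sup_{v\in\mathcal V_\delta}\sum_{\rm retained}\xi_i\log\{1+LJ_{s/L}v(A_RZ_i)/\delta\}\le n\lambda|R|\{\gamma(s,\delta)-\log\delta\}+o_p(n).\tag{A5}$$
The number of retained points and the sum of their weights $\xi_i$, each divided by $n$, tend to $m_R=\int_R\min(\rho,\lambda)$. Choose a subsequence along which these countably many statements, and (A1) for rational $\epsilon$, hold almost surely. The rest of the proof is deterministic.

Fix $\eta,\epsilon>0$, and put $v_n=u_{F_n}+\eta\zeta$, $v=u+\eta\zeta$ and $\psi=\Lambda(\theta_v,t_v)$. By (A4), $\psi$ is $\mu$-integrable. Let $z^0$ be a point of differentiability of $v$ and a Lebesgue point of $\rho$ and $\psi\rho$, with $\rho(z^0)>0$. Write $b=\nabla v(z^0)$ and $s_0=t_v(z^0)/\theta_v(z^0)$. Choose rationals $s>s_0$ and $\delta$ with $\gamma(s,\delta)<\gamma(s_0)+\epsilon$.

As $\tau\to0$, take rational boxes $R\ni z^0$ with sides $h_j=\{1+o(1)\}\tau/b_j$, and rationals $\lambda\to\rho(z^0)$. Then $\theta_R=\tau(\lambda|R|)^{-1/D}$ tends to $\theta_v(z^0)$. For small $\tau$, three properties hold.

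(a) For a constant $c$, the function $(v\circ A_R^{-1}-c)/\tau$ is within $\delta/2$ of $\zeta$ on $[-1,2]^D$.

(b) On $A_R^{-1}([-1,2]^D)$, the supremum of $\kappa\tau g\{G^{-1}(z_D)\}/(\theta_Rh_D)$ is less than $s$.

(c) We have $m_R\ge(1-\epsilon)\mu(R)$ and
$$m_R\log(\theta_R\delta)+\lambda|R|\{\gamma(s,\delta)-\log\delta\}\le\int_R(\psi+\epsilon)\,d\mu.$$

The inequality in (c) follows by dividing both sides by $|R|$ and letting $\tau\to0$.

Fix such a box. By (a), monotonicity and convergence on a dense set, $(v_n\circ A_R^{-1}-c)/\tau$ is eventually within $\delta$ of $\zeta$ on $[-1/2,3/2]^D$. Truncate it at $\zeta\pm\delta$ to obtain $\tilde v_n\in\mathcal V_\delta$. By (b), for large $n$ and $T\le N^{1/2}$, the image under $A_R$ of the window in (1) lies within $sT/L$ of $A_RZ_i$. Since $N\tau=\theta_RL$, eventually
$$Np_i(F_n)\le\theta_RLJ_{s/L}\tilde v_n(A_RZ_i)+Ne^{-N/2}\le\theta_R\delta\{1+LJ_{s/L}\tilde v_n(A_RZ_i)/\delta\}$$
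for all $Z_i\in R$. By (A5) and (c), the retained points of $R$ contribute at most $\int_R(\psi+\epsilon)\,d\mu+o(1)$ to $\ell_n(F_n)$.

Restrict $z^0$ to a set of $\mu$-measure at least $1-\epsilon$ on which $\nabla v$ is bounded. Since $b_j\ge\eta$, the boxes then have bounded eccentricity. Vitali's covering theorem supplies finitely many disjoint boxes with total $\mu$-measure at least $1-2\epsilon$. At most $3\epsilon n+o(n)$ observations are not retained in one of them, and (A1) bounds their contribution. Letting $\epsilon\to0$ gives
$$\limsup\ell_n(F_n)\le\int\psi\,d\mu.$$
Finally let $\eta\downarrow0$ and use monotone convergence. $\square$

**LEMMA A4.** *Let $u\in\mathcal U$ be continuously differentiable on the closed cube, with positive partial derivatives. There are random $F_n\in\mathcal M$ such that $u_{F_n}\to u$ locally uniformly on $(0,1)^D$, in probability, and $\ell_n(F_n)\ge\mathcal E_\kappa(u)-o_p(1)$.*

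*Proof.* It suffices to achieve both conclusions with error $O(\epsilon)$ for each fixed $\epsilon\in(0,1)$, and then let $\epsilon$ decrease slowly with $n$. Let $0<\eta\le\partial_ju\le M$. Parameters are chosen in the order $k$, $\delta$, $L_s$, $l$, before $n\to\infty$.

Let $[s]_k$ be the largest member of $\mathcal S=\{0,1/k,2/k,\ldots,k\}$ strictly below $s$, with $[0]_k=0$. By Fatou's lemma, choose $k$ so that
$$\int\gamma([t_u/\theta_u]_k)\,d\mu\ge\int\gamma(t_u/\theta_u)\,d\mu-\epsilon.\tag{A6}$$
Given $\delta$, choose for each $s\in\mathcal S$ a number $L_s\ge1$ with
$$L_s^{-D}E\{W(s,\delta,L_s)\}+\log\delta\ge\gamma(s)-\epsilon,\qquad(3D+2)L_s\,\mathrm{pr}(sT/L_s>\delta)\le\delta.\tag{A7}$$

*Cells.* Cut the unit cube into cubes $Q$ of side $2^{-l}$. Let $\lambda$ be the step function equal on each $Q$ to the average of $\rho$. Cubes with $\lambda=0$ contain no observations and are ignored. On $Q$, let $b$ be the gradient of $u$ at its centre, and set
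$$\theta=(b_1\cdots b_D/\lambda)^{1/D},\qquad s=\big[\kappa b_D\theta^{-1}\inf_Qg\circ G^{-1}\big]_k,\qquad L=L_s,\qquad\tau=\theta L/N.$$
A cell is a box with sides $\tau/b_j$. If $A$ maps it affinely onto the unit cube, its enlargement is $A^{-1}([-\delta,1+\delta]^D)$. Fill $Q$ with cells on a lattice with periods $(1+10\delta)\tau/b_j$, keeping the enlargements at distance at least $N^{-1/2}$ from its boundary. The number of cells is asymptotic to $n\mu(Q)L^{-D}(1+10\delta)^{-D}$.

Couple the sample with a marked Poisson process $\Pi$ of intensity $n\lambda$, so that the points of $\Pi$ outside the sample have total mark at most $n\int|\lambda-\rho|+o_p(n)$. In each cell, $A$ maps $\Pi$ to a process of intensity $L^D$. Choose $v\in\mathcal V_\delta$ within $\epsilon$ of attaining the corresponding $W$. On the enlarged cell, define
$$\tilde u=u(c)+\tau\,v\circ A,$$
where $c$ is the lower corner of the cell.

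*Gluing.* Take $l$ so large that $|\partial_ju-b_j|\le\delta\eta/(2D)$ on every $Q$. Then $|\tilde u-u|\le2\delta\tau$. If $z\le z'$ lie in different enlarged cells of one $Q$, some coordinate differs by at least $8\delta\tau/b_j$, so $u(z')-u(z)\ge4\delta\tau$. If they lie in different cubes, then $u(z')-u(z)\ge\eta N^{-1/2}$, whereas $\tau_*=\max_Q\tau=O(1/N)$.

Thus $\tilde u$ is nondecreasing on the union of the enlarged cells, for large $n$. It has the nondecreasing extension
$$\bar u(z)=\max\Big\{u(z)-2\delta\tau_*,\ \sup_{z'\le z}\tilde u(z')\Big\},$$
which is within $2\delta\tau_*$ of $u$.

Let $u^{\rm ref}(z)$ be the largest total $w$-weight of a chain of observations that are at most $z$, divided by $3DN$. Its jump at $Z_i$ in the last coordinate is at least $w_i/(3DN)$. By Lemma A1(i), $u^{\rm ref}\le1$ with probability tending to one. On that event, let $F_n$ correspond to
$$(\bar u+2\delta\tau_*+\epsilon u^{\rm ref})/(1+\epsilon+4\delta\tau_*),$$
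which takes values in $[0,1]$ and is within $2\epsilon+o(1)$ of $u$.

*Likelihood.* Put $J_i=J_{s/L}v(AZ_i)$ if $Z_i$ is a point of $\Pi$ in a cell, and $J_i=0$ otherwise. By the choice of $s$, for large $n$ the window in (1) covers the corresponding cell window whenever $sT/L\le\delta$. If $s=0$, we use only that $p_i$ is at least the atom. The second part of (A7) gives
$$\{1+\epsilon+o(1)\}Np_i(F_n)\ge\theta(LJ_i-\delta)_++\frac{\epsilon w_i}{3D}\ge\theta\delta\Big(1+\frac{LJ_i}\delta\Big)\min\Big(1,\frac{\epsilon w_i}{6D\theta\delta}\Big).$$
Take logarithms and sum. The law of large numbers over observations and over cells, with (A2) and (A7), yields
$$\begin{aligned}\ell_n(F_n)\ge{}&\int\big[\log(\theta\delta)+(1+10\delta)^{-D}\{\gamma(s)-2\epsilon-\log\delta\}\big]\,d\mu\\&-\int\log_+\frac{6D\theta\delta}{\epsilon w}\,d\mu-C_\delta\int|\lambda-\rho|-\epsilon-o_p(1),\end{aligned}$$
where $C_\delta$ does not depend on $l$.

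Since $\theta\le M\lambda^{-1/D}$ and $\int\lambda^{1-1/D}\le1$, the second integral is at most
$$\int\log_+\{6DM\delta^{1/2}/(\epsilon w)\}\,d\mu+\delta^{1/2}.$$
This tends to zero with $\delta$, uniformly in $l$. Choose $\delta$ so that it is below $\epsilon$, and so that replacing $(1+10\delta)^{-D}$ by one changes the first integral by at most $\epsilon$.

Now let $l$ increase. We have $\lambda\to\rho$ almost everywhere and in $L^1$. Jensen's inequality gives $\int\rho\log\lambda\le\int\rho\log\rho$, so
$$\liminf_l\int\log\theta\,d\mu\ge\int\log\theta_u\,d\mu.$$
Fatou's lemma and (A6) give
$$\liminf_l\int\gamma(s)\,d\mu\ge\int\gamma(t_u/\theta_u)\,d\mu-\epsilon.$$
For large $l$, therefore, $\ell_n(F_n)\ge\mathcal E_\kappa(u)-O(\epsilon)-o_p(1)$. $\square$

**LEMMA A5.** *For $\lambda>0$ and $c\ge0$, the function $b\mapsto\Lambda\{(b_1\cdots b_D/\lambda)^{1/D},cb_D\}$ is concave on $[0,\infty)^D$.*

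*Proof.* Consider uniform data on the unit cube, with $\kappa=c$. For $u(z)=b^{\rm T}z$ with positive $b_j$ and $\sum b_j\le1$, the value $\mathcal E_\kappa(u)$ is the stated function with $\lambda=1$. Apply Lemma A4 to two such functions and mix the resulting families. Since $\ell_n$ is concave, Lemma A3 gives the concavity inequality for these two vectors.

The first identity in (A4) removes the restriction on $\sum b_j$. It also reduces general $\lambda$ to $\lambda=1$, with $c$ replaced by $c\lambda^{1/D}$. Decreasing limits cover the boundary of the orthant. $\square$

### *Proofs of the theorems*

*Proof of Theorem 1.* Extend $u\in\mathcal U$ to $\mathbb R^D$, convolve it with a smooth compactly supported approximate identity $k_\tau$, and put
$$u_\tau=(u*k_\tau+\eta\zeta)/(1+D\eta).$$
This function satisfies the conditions of Lemma A4. By Fatou's lemma, $\partial_j(u*k_\tau)\ge(\partial_ju)*k_\tau$, and the right side tends to $\partial_ju$ almost everywhere. A second use of Fatou's lemma, with the lower bound in (A4), gives
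$$\liminf_{\tau\to0}\mathcal E_\kappa(u_\tau)\ge\mathcal E_\kappa(u)-\log(1+D\eta).$$
Hence Lemma A4 implies
$$\ell_n(\hat F_n)\ge\sup_{\mathcal U}\mathcal E_\kappa-o_p(1).\tag{A8}$$

From any subsequence, extract one along which both (A8) and Lemma A3 hold almost surely. Every almost-everywhere limit point of $u_{\hat F_n}$ then maximizes $\mathcal E_\kappa$. Such limit points exist, so the maximum is attained, and $\ell_n(\hat F_n)$ converges to it.

Let $u$ be any maximizer, and let $\chi$ be continuously differentiable with $\chi(0)=\chi(1)=0$. For small $|\epsilon|$, the function $u+\epsilon\chi(u)$ belongs to $\mathcal U$. By (A4), its criterion value is
$$\mathcal E_\kappa(u)+\int\log\{1+\epsilon\chi'(u)\}\,d\mu.$$
Thus $\int\chi'(u)\,d\mu=0$ for all such $\chi$, which means that $u$ is uniformly distributed under $\mu$.

If $u_1$ and $u_2$ are maximizers, so is their average, by Lemma A5. All three have second moment $1/3$. The parallelogram identity forces $u_1=u_2$ almost everywhere under $\mu$. Bounded convergence and the subsequence principle now give $\|\hat F_n-F^\kappa\|\to0$ in probability.

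Finally, for any distribution function $H$,
$$\int|H(y+t)-H(y)|\,g(y)\,dy\le B|t|.$$
The law of $(X,Y)$ is absolutely continuous with respect to the product of its marginals. It follows that
$$\sup_{F\in\mathcal M}\|F*\mathcal N(0,\sigma_n^2)-F\|\to0\quad\text{as }\sigma_n\to0,\tag{A9}$$
which proves the last assertion. $\square$

*Proof of Theorem 2.* Uniformity was proved above. Write $u=u^\kappa$, $h(z)=z_1+\cdots+z_d$ and $c=(1,\ldots,1,0)$. Let $\Lambda_z(b)$ denote the integrand of (2) at $z$, as a function of the gradient $b$.

At $\mu$-almost every $z$, $\Lambda_z(\nabla u)$ is finite, so $\partial_Du>0$ by (A4). The function $a\mapsto\Lambda_z(\nabla u+ac)$ is then concave and nondecreasing, and it tends to infinity by (A4). Its right derivative $q(z)$ at zero therefore lies in $(0,\infty]$.

For $0<\epsilon\le1/(2d)$, the function $u_\epsilon=u+\epsilon hu(1-u)$ belongs to $\mathcal U$. With $m_\epsilon=1+\epsilon h(1-2u)$,
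$$\Lambda_z(\nabla u_\epsilon)=\log m_\epsilon+\Lambda_z\{\nabla u+\epsilon u(1-u)c/m_\epsilon\}.$$
Divide the inequality $\mathcal E_\kappa(u_\epsilon)-\mathcal E_\kappa(u)\le0$ by $\epsilon$ and let $\epsilon\downarrow0$. Dominated convergence for the first term and Fatou's lemma for the second give
$$\int h(1-2u)\,d\mu+\int u(1-u)q\,d\mu\le0.$$
The second integral is positive and $\int u\,d\mu=1/2$, so $\mathrm{cov}_\mu(h,u)>0$. Since $z_j=1-G_j(x_j)$, this is the asserted inequality. $\square$

*Proof of Theorem 3.* If $n\sigma_n^D$ does not tend to infinity, then $N\sigma_n$ has a finite limit along a subsequence. Theorems 1 and 2 exclude consistency.

Suppose that $n\sigma_n^D\to\infty$, and write $\sigma=\sigma_n$. We use the convexity argument of van de Geer (1993). Let $f^{\rm tr}$ be the true conditional density, let $f_\sigma=f_{F^{\rm tr}}$, and let $|\cdot|_1$ denote the $L^1$ norm in $y$, averaged over $X$. Then $|f_\sigma-f^{\rm tr}|_1\to0$. Put
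$$h_F=(f_F-f_\sigma)/(f_F+f_\sigma).$$
Comparing $\hat F_n$ with $(\hat F_n+F^{\rm tr})/2$, and using $\log(1+x)\le x$, gives
$$n^{-1}\sum_i\xi_ih_{\hat F_n}(X_i,Y_i)\ge-o_p(1).$$
On the other hand, the Cauchy–Schwarz inequality gives
$$E\{h_F(X,Y)\}\le-|f_F-f_\sigma|_1^2/4+|f_\sigma-f^{\rm tr}|_1.$$
It remains to prove a law of large numbers for $\xi h_F$ that is uniform in $F$.

Given $\epsilon>0$, choose $M$ so that the set where $|y|\le M$, $\rho\le M$ and $f_\sigma\ge M^{-2}$ has probability at least $1-\epsilon$ for large $n$. On this set, $h_F$ is an increasing function of $f_F$ with slope at most $2M^2$. Also, the density of $(z_1,\ldots,z_d,y)$ is at most $MB$ there.

The monotone functions $F_x(t)$ on $(0,1)^d\times[-M-1,M+1]$, with $x$ in the coordinates $z$, have $\exp\{O(K^D)\}$ brackets $[F^-,F^+]$ of $L^1$ width $O(1/K)$; see Gao & Wellner (2007). To construct them, round the values on a grid with $K$ cells per axis to multiples of $1/K$. Each grid line allows at most $4^{K+1}$ sequences, and the widths telescope along diagonals. Use the bracket $[0,1]$ for $|t|>M+1$.

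Since $f_F=\phi_\sigma'*F$, it lies between
$$\phi_\sigma'*F^-\pm|\phi_\sigma'|*(F^+-F^-).$$
Over $|y|\le M$, this bracket has integrated width $O\{1/(K\sigma)\}+o(1)$. Take $K$ to be a sufficiently large multiple of $1/\sigma$. The functions $h_F$ are then covered by
$$\exp\{O(\sigma^{-D})\}=\exp\{o(n)\}$$
brackets with values in $[-1,1]$ and expected width at most $4\epsilon$. Truncation of the $\xi_i$, Hoeffding's inequality and a union bound give the uniform law. Hence $|f_{\hat F_n}-f^{\rm tr}|_1\to0$ in probability, and (A9) gives consistency of $\hat F_n$.

For continuity, let $\kappa_k\to\kappa\in[0,\infty]$ with each $\kappa_k$ finite. By Theorem 1, choose $n_k$ so large that the bandwidth $\kappa_kn_k^{-1/D}$ is below $1/k$, and a $1/n_k$-maximizer is within $1/k$ of $F^{\kappa_k}$ with probability at least $1-1/k$. The same estimators converge to $F^\kappa$, by Theorem 1 or the consistency just proved. Thus $\|F^{\kappa_k}-F^\kappa\|\to0$. $\square$

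*Proof of Theorem 4.* Regard members of $\mathcal U$ as functions of $V$. Ratios of corresponding partial derivatives are unaffected by this change of coordinates. By (4), $S=a^{\rm T}V$ is standard normal, and $V=S\Sigma a+V^\perp$ with $V^\perp$ independent of $S$. Let $u^*=\Phi(S)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density.

For any $u\in\mathcal U$, equations (3) and (4) and the inequality $\log x\le x-1$ give
$$\mathcal E_0(u)-\mathcal E_0(u^*)\le\frac1D\sum_jE\Big\{\frac{\partial_ju(V)}{a_j\phi(S)}\Big\}-1=E\int_{-\infty}^\infty(\Sigma a)^{\rm T}\nabla u(t\Sigma a+V^\perp)\,dt-1.$$
The vector $\Sigma a$ has positive entries, so $t\mapsto u(t\Sigma a+V^\perp)$ is nondecreasing with values in $[0,1]$. By Fubini's theorem, the integrand is almost surely its derivative at almost every $t$. The integral is therefore at most one. Thus $u^*$ is the maximizer, which proves (a).

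In (b), equation (4) gives $a_1=a_2=\{2(1-r)\}^{-1/2}$ and hence the stated law. Substitution into (3) yields
$$\mathcal E_0(u^*)=\gamma(0)-\frac12\log2+\frac14\log\frac{1+r}{1-r}.\tag{A10}$$

To find $\gamma(0)$ for unit weights, take $\sigma_n=0$ and join two observations by an edge when they are discordant. The resulting permutation graph is perfect. A set of observations lies on a nondecreasing curve exactly when it is a stable set of this graph. By the quantile representation, maximizing $\sum\log p_i$ over $\mathcal M$ is the same as maximizing it over the convex hull of the indicators of stable sets. Reversing the predictor replaces the graph by its complement.

For a perfect graph on $n$ vertices, these two maxima sum to $-n\log n$ (Csiszár et al., 1990). The two values of $\sup\ell_n$ therefore sum to zero. When $r=0$ they have the same distribution, so their common limit in Theorem 1 is zero. Now (A10) gives $\gamma(0)=(\log2)/2$, and the limit for general $r$ follows. $\square$

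## REFERENCES

ABRAMS, A. & KENYON, R. (2017). Fixed-energy harmonic functions. *Discrete Anal.*, arXiv:1505.05785.

BRIGHTWELL, G. (1992). Random k-dimensional orders: Width and number of linear extensions. *Order* **9**, 333–42.

BRUNK, H. D., FRANCK, W. E., HANSON, D. L. & HOGG, R. V. (1966). Maximum likelihood estimation of the distributions of two stochastically ordered random variables. *J. Am. Statist. Assoc.* **61**, 1067–80.

CALDER, J., ESEDOḠLU, S. & HERO, A. O. (2014). A Hamilton–Jacobi equation for the continuum limit of nondominated sorting. *SIAM J. Math. Anal.* **46**, 603–38.

CHABRILLAC, Y. & CROUZEIX, J.-P. (1987). Continuity and differentiability properties of monotone real functions of several real variables. *Math. Program. Stud.* **30**, 1–16.

CSISZÁR, I., KÖRNER, J., LOVÁSZ, L., MARTON, K. & SIMONYI, G. (1990). Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica* **10**, 27–40.

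DAL MASO, G. & MODICA, L. (1986). Nonlinear stochastic homogenization. *Ann. Mat. Pura Appl.* **144**, 347–89.

DEUSCHEL, J.-D. & ZEITOUNI, O. (1995). Limiting curves for i.i.d. records. *Ann. Prob.* **23**, 852–78.

DUNSON, D. B. & PEDDADA, S. D. (2008). Bayesian nonparametric inference on stochastic ordering. *Biometrika* **95**, 859–74.

FELTZ, C. J. & DYKSTRA, R. L. (1985). Maximum likelihood estimation of the survival functions of N stochastically ordered random variables. *J. Am. Statist. Assoc.* **80**, 1012–9.

FONSECA, I. & MÜLLER, S. (1992). Quasi-convex integrands and lower semicontinuity in L¹. *SIAM J. Math. Anal.* **23**, 1081–98.

GAO, F. & WELLNER, J. A. (2007). Entropy estimate for high-dimensional monotonic functions. *J. Mult. Anal.* **98**, 1751–64.

HENZI, A., ZIEGEL, J. F. & GNEITING, T. (2021). Isotonic distributional regression. *J. R. Statist. Soc. B* **83**, 963–93.

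HOFF, P. D. (2003a). Bayesian methods for partial stochastic orderings. *Biometrika* **90**, 303–17.

HOFF, P. D. (2003b). Nonparametric estimation of convex models via mixtures. *Ann. Statist.* **31**, 174–200.

KAHN, J. & KIM, J. H. (1995). Entropy and sorting. *J. Comp. Syst. Sci.* **51**, 390–9.

LAST, G. & PENROSE, M. (2018). *Lectures on the Poisson Process*. Cambridge: Cambridge University Press.

MAATHUIS, M. H. & WELLNER, J. A. (2008). Inconsistency of the MLE for the joint distribution of interval-censored survival times and continuous marks. *Scand. J. Statist.* **35**, 83–103.

MARSHALL, A. W. & OLKIN, I. (1968). Scaling of matrices to achieve specified row and column sums. *Numer. Math.* **12**, 83–90.

MÖSCHING, A. & DÜMBGEN, L. (2020). Monotone least squares and isotonic quantiles. *Electron. J. Statist.* **14**, 24–49.

MÖSCHING, A. & DÜMBGEN, L. (2024). Estimation of a likelihood ratio ordered family of distributions. *Statist. Comp.* **34**, arXiv:2007.11521.

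NEWTON, M. A. & RAFTERY, A. E. (1994). Approximate Bayesian inference with the weighted likelihood bootstrap. *J. R. Statist. Soc. B* **56**, 3–48.

RUBIN, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* **9**, 130–4.

SJÖSTRAND, J. (2023). Monotone subsequences in locally uniform random permutations. *Ann. Prob.* **51**, 1502–47.

VAN DE GEER, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* **21**, 14–44.

WANG, L. & DUNSON, D. B. (2011). Bayesian isotonic density regression. *Biometrika* **98**, 537–51.
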